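# On the model-independent optimality of dividend barriers for funds under solvency requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fund whose assets and liabilities are driven by correlated Brownian motions, and which may pay dividends only while its funding ratio stays at or above a level $\alpha_1$. Drifts, volatilities, correlation and discount rate are arbitrary progressively measurable processes with values in a compact set. On that set, the liability drift is below the asset drift, which is below the discount rate, and the funding ratio has positive volatility. We determine a level $\alpha^*$ such that paying out everything above $\alpha_1$ maximises expected discounted dividends until ruin in all these models simultaneously if and only if $\alpha_1\ge\alpha^*$. Below $\alpha^*$, apart from one degenerate case, no rule is optimal in all models, even if it observes the parameters as they evolve. When only the volatilities and the correlation are uncertain, $\alpha^*$ solves an explicit equation and can be arbitrarily far above every constant-parameter optimal barrier. We also determine when each of the two classical capital injection policies, combined with the barrier at $\alpha_1$, is optimal in all models.

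*Keywords:* Optimal dividends, Solvency, Funding ratio, Model uncertainty, Capital injections

*MSC classes:* 93E20, 91G05, 60H30

## 1. Introduction

### 1.1. Motivation and main contributions

An optimal dividend barrier depends on the drifts, the volatilities and the correlation of assets and liabilities. These quantities are hard to estimate and unlikely to remain constant over the life of a fund.

Gerber and Shiu (2003) modelled assets and liabilities by a bivariate geometric Brownian motion. Decamps et al. (2009) proved that a barrier $\beta_0$ on the funding ratio is then optimal. Avanzi et al. (2023) added a solvency constraint in the sense of Paulsen (2003): no dividend may leave the ratio below $\alpha_1$. They showed that the optimal barrier becomes $\max(\alpha_1,\beta_0)$. When the constraint binds, this strategy contains no model parameter. We therefore ask: *how strict must a solvency requirement be for the optimal strategy not to depend on the model at all?*

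Let the parameters move arbitrarily within a compact set $\Theta$ satisfying (1.1) below. One might expect the answer to be the largest value of $\beta_0$ on $\Theta$. This is false in general. Retained capital is most valuable when a dangerous period is followed by a favourable one, and constant parameters cannot produce such a sequence. Our results are as follows.

1. The barrier at $\alpha_1$ is optimal in every model if and only if $\alpha_1\ge\alpha^*$, where $\alpha^*$ is determined by one ordinary differential equation. Optimality holds against strategies that know the model, and no Markov property is needed. If $\alpha_1<\alpha^*$, no non-anticipative rule is optimal in every model, unless the two ratios in (1.2) are constant on $\Theta$ (Theorem 2.7).
2. We characterise the sets $\Theta$ for which $\alpha^*=\max_\Theta\beta_0$ (Proposition 3.1). For known drifts and discount rate, we give an explicit equation for $\alpha^*$. In that case we also bound the worst-case loss from using the barrier at $\alpha_1$, and the bound is exact for a sufficiently high initial funding ratio (Theorem 3.2).
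3. With optional capital injections at proportional cost, we give necessary and sufficient conditions for "never rescue" and for "always rescue", each with dividend barrier $\alpha_1$, to be optimal in every model (Theorem 4.1).

Earlier work on solvency constraints treats one Markov model at a time. Besides the papers above, see Lindensjö and Lindskog (2020) for capital injections and Avanzi et al. (2026) for a liquidation intensity. With regime switching (Jiang and Pistorius, 2012) or random profitability (Reppen et al., 2020), the optimal barrier depends on the state of the environment. Chakraborty et al. (2021) maximise a penalised worst-case value under drift uncertainty. We ask instead for exact optimality in each model, and we are not aware of an earlier characterisation of this kind for dividends.

Two of our tools have precedents. Equation (2.3) is of the type used by Radner and Shepp (1996) for a firm that chooses its drift and volatility, and by Avellaneda et al. (1995) for uncertain volatility. Comparing barriers through the discounted time of ruin is familiar from problems with capital injections (see, e.g., Noba, 2021). Our main step is Lemma 2.3, which compares an arbitrary strategy with the barrier strategy without using the value function of the model.

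Section 2 determines $\alpha^*$, and Section 3 compares it with the constant-parameter barriers. Capital injections are treated in Section 4, and Section 5 gives numerical values.

### 1.2. Assets and liabilities with random parameters

Let $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfy the usual conditions and carry a two-dimensional $\{\mathcal F_t\}$-Brownian motion $(W_1,W_2)$. The filtration may be larger than the Brownian one. Let $\Theta$ be a non-empty compact set of vectors $\theta=(\mu_A,\mu_L,\delta,\sigma_A,\sigma_L,\rho)$, with $\sigma_A,\sigma_L\ge0$ and $|\rho|\le1$, on which
$$\mu:=\mu_A-\mu_L>0,\qquad q:=\delta-\mu_A>0,\qquad v:=\sigma_A^2+\sigma_L^2-2\rho\sigma_A\sigma_L>0.\tag{1.1}$$
Put $q_0=\min_\Theta q$ and
$$m=2\mu/v,\qquad n=2q/v.\tag{1.2}$$

A *model* is a progressively measurable process $\theta(t)$ with values in $\Theta$. It does not depend on the strategy that is applied. A *step model* is a right-continuous model with finitely many values and finitely many jumps on bounded intervals. Uncontrolled assets and liabilities follow
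$$dX_1=X_1(\mu_A\,dt+\sigma_A\,dW_1),\qquad dX_2=X_2\big(\mu_L\,dt+\rho\sigma_L\,dW_1+\sqrt{1-\rho^2}\,\sigma_L\,dW_2\big),$$
with $X_i(0)=x_i>0$. We write
$$Y=X_1/X_2,\qquad M(t)=\sup_{s\le t}Y(s),\qquad \Lambda(t)=e^{-\int_0^t\delta(s)ds},\qquad B=\Lambda X_2 .$$
In every model, the supremum of $\Lambda X_i$ over a bounded interval has all moments, and
$$\mathbb E[\Lambda(t)X_i(t)]\le x_ie^{-q_0t},\qquad i=1,2.\tag{1.3}$$
Discounted quantities are set to zero at infinite stopping times.

## 2. Model-independent optimality under a solvency constraint

### 2.1. Model formulation

Fix a ruin level $\alpha_0>0$, a solvency level $\alpha_1>\alpha_0$ and an initial ratio $y_0=x_1/x_2>\alpha_0$. A strategy $\pi$ is an adapted, non-decreasing, càdlàg dividend process $D^\pi$ with $D^\pi(0-)=0$. It leads to
$$dX_1^\pi=X_1^\pi(\mu_A\,dt+\sigma_A\,dW_1)-dD^\pi,\qquad Y^\pi=X_1^\pi/X_2,\qquad \tau^\pi=\inf\{t:Y^\pi(t)\le\alpha_0\},$$
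where $X_1^\pi(0-)=x_1$. It is admissible if $\int_{[0,\tau^\pi]}\mathbf 1_{\{Y^\pi<\alpha_1\}}dD^\pi=0$. Its value is
$$J(\pi)=\mathbb E\int_{[0,\tau^\pi]}\Lambda\,dD^\pi .$$

The barrier strategy at $\beta\ge\alpha_1$ produces the ratio
$$Y^\beta=Y\min(1,\beta/M).\tag{2.1}$$
We denote the barrier strategy at $\alpha_1$ by $\pi^*$, and its processes by $D^*,X_1^*,Y^*,\tau^*$.

A *rule* assigns an admissible strategy to every model without anticipation: if two models agree on $[0,S)$ for a stopping time $S$, then so do the assigned dividend processes. A rule may thus use the present parameters and the entire past.

Define
$$\mathscr L_\theta f=\tfrac v2\big[y^2f''+myf'-(m+n)f\big],\qquad \mathscr M_\theta w=\tfrac v2\big[y^2w''+(m+2)yw'-nw\big].$$
Then $\mathscr L_\theta(yw)=y\mathscr M_\theta w$ and $(\mathscr L_\theta f)'=\mathscr M_\theta f'$. If $f$ is $\mathscr C^1$ and piecewise $\mathscr C^2$, Itô's formula gives, up to a local martingale,
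$$d\big(Bf(Y^\pi)\big)=B\,\mathscr L_{\theta(t)}f(Y^\pi)\,dt-\Lambda f'(Y^\pi)\,dD^{\pi,c}+B\big[f(Y^\pi(t))-f(Y^\pi(t-))\big],\tag{2.2}$$
where $D^{\pi,c}$ is the continuous part of $D^\pi$. In every application in Sections 2 and 3, the integrands against $W_1,W_2$ and the terminal terms are bounded by a multiple of $\Lambda(X_1+X_2)$. The local martingales are therefore martingales, and (1.3) lets us send the time horizon to infinity.

### 2.2. The critical solvency level

The equation $\max_{\theta\in\Theta}\mathscr L_\theta f=0$ is equivalent to
$$y^2f''=\min_{\theta\in\Theta}\{nf+m(f-yf')\}.\tag{2.3}$$
In the variable $\log y$ this equation is autonomous and globally Lipschitz. Its initial value problems therefore have unique $\mathscr C^2$ solutions on $(0,\infty)$.

Let $\varphi$ be the solution with $\varphi(\alpha_0)=0$ and $\varphi'(\alpha_0)=1$. Let $y\psi(y)$ be the solution whose value and slope at $y=1$ both equal $1$. Thus
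$$\max_{\theta\in\Theta}\mathscr M_\theta\psi=0,\qquad\psi(1)=1,\qquad\psi'(1)=0 .$$

**Lemma 2.1.** *We have $\varphi'>0$ on $[\alpha_0,\infty)$. There is $b>\alpha_0$ such that $\varphi''<0$ on $[\alpha_0,b)$ and $\varphi''>0$ on $(b,\infty)$. The function $\psi$ is strictly decreasing on $(0,1]$, and $\psi(0+)=\infty$.*

*Proof.* See Appendix A. ∎

As $\alpha$ increases from $\alpha_0$, the function $\psi(\alpha_0/\alpha)$ increases strictly from $1$ to $\infty$. The function $1/\varphi'(\alpha\vee b)$ is non-increasing and starts above $1$. Hence there is a unique $\alpha^*>\alpha_0$ with
$$\boxed{\ \psi(\alpha_0/\alpha^*)\,\varphi'(\alpha^*\vee b)=1.\ }\tag{2.4}$$
Put
$$\bar\beta=\alpha_1\vee b,\qquad c=1/\varphi'(\bar\beta),\qquad p=\psi(\alpha_0/\alpha_1)>1 .$$
Then $\alpha_1\ge\alpha^*$ if and only if $c\le p$.

Define $U=c\varphi$ on $[\alpha_0,\bar\beta]$ and $U(y)=U(\bar\beta)+y-\bar\beta$ for $y>\bar\beta$. This function is $\mathscr C^1$ and non-negative. Lemma 2.1 gives
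$$U'\le c\vee1\ \text{ on }[\alpha_0,\infty),\qquad U'>1\ \text{ on }[\alpha_1,\bar\beta),\qquad U'=1\ \text{ on }[\bar\beta,\infty).\tag{2.5}$$
Below $\bar\beta$ we have $\max_\theta\mathscr L_\theta U=0$. For $y>\bar\beta$ and every $\theta$, equation (2.3) gives
$$\tfrac2v\mathscr L_\theta U(y)=-n(y-\bar\beta)-\big[nU(\bar\beta)+m(U(\bar\beta)-\bar\beta)\big]\le-n(y-\bar\beta)-c\bar\beta^2\varphi''(\bar\beta)<0.\tag{2.6}$$

When $\Theta=\{\theta\}$, we write $\varphi_\theta,\psi_\theta,\beta_0(\theta),V_\theta$ for $\varphi,\psi,b,U$. Let $\zeta_1<0$ and $\zeta_2>1$ be the roots of $\zeta^2+(m-1)\zeta=m+n$. Then $\varphi_\theta$ is proportional to $(y/\alpha_0)^{\zeta_2}-(y/\alpha_0)^{\zeta_1}$, and
$$\beta_0(\theta)=\alpha_0\left(\frac{\zeta_1(\zeta_1-1)}{\zeta_2(\zeta_2-1)}\right)^{\frac1{\zeta_2-\zeta_1}},\qquad
\psi_\theta(x)=\frac{(1-\zeta_1)x^{\zeta_2-1}+(\zeta_2-1)x^{\zeta_1-1}}{\zeta_2-\zeta_1}=\frac{\varphi_\theta'(\beta_0x)}{\varphi_\theta'(\beta_0)}.\tag{2.7}$$
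The last two expressions agree because both solve $\mathscr M_\theta w=0$ with $w(1)=1$ and $w'(1)=0$. In this case $\alpha^*=\beta_0(\theta)$, and $x_2V_\theta(y_0)$ is the value function of Avanzi et al. (2023).

### 2.3. Verification lemmas

The first lemma bounds what any strategy can earn after a stopping time.

**Lemma 2.2.** *Let $\pi$ be admissible in some model, and let $S$ be a stopping time with $S\le\tau^\pi$ on $\{S<\infty\}$. Then*
$$\mathbb E\int_{(S,\tau^\pi]}\Lambda\,dD^\pi=\mathbb E\big[B(S)U(Y^\pi(S))\big]-\mathcal R_1,$$
*where $\mathcal R_1$ is the following sum of non-negative terms:*
$$\mathbb E\int_S^{\tau^\pi}\!B\,(-\mathscr L_{\theta(t)}U)(Y^\pi)\,dt+\mathbb E\int_S^{\tau^\pi}\!\Lambda\,(U'(Y^\pi)-1)\,dD^{\pi,c}+\mathbb E\!\sum_{S<t\le\tau^\pi}\!B(t)\int_{Y^\pi(t)}^{Y^\pi(t-)}(U'(y)-1)\,dy .$$
*The identity also holds with the time $S$ included and $Y^\pi(S-)$ in place of $Y^\pi(S)$.*

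*Proof.* Apply (2.2) to $U$, and use $U(\alpha_0)=0$ and $\Lambda\,\Delta D^\pi=-B\,\Delta Y^\pi$. The signs follow from (2.5), (2.6) and the solvency constraint. ∎

Only the values of the model after $S$ enter this argument. The second lemma gives the price of holding more assets than $\pi^*$ at the moment when $\pi^*$ is ruined.

**Lemma 2.3.** *Let $\pi$ be admissible in some model. Put $Z=X_1^\pi-X_1^*$ and $w(y)=\psi(y/\alpha_1)$. Then $\tau^\pi\ge\tau^*$, $Z\ge0$ on $[0,\tau^*]$, and*
$$\mathbb E\int_{[0,\tau^*]}\Lambda\,(dD^*-dD^\pi)=p\,\mathbb E[\Lambda(\tau^*)Z(\tau^*)]+\mathcal R_2,$$
*where $\mathcal R_2$ is the following sum of non-negative terms:*
$$\mathbb E\int_0^{\tau^*}\Lambda Z\,(-\mathscr M_{\theta(t)}w)(Y^*)\,dt+\mathbb E\int_{[0,\tau^*]}\Lambda\,(w(Y^*)-1)\,dD^\pi .$$

*Proof.* Up to $\tau^*\wedge\tau^\pi$ we have $d(Z/X_1)=(dD^*-dD^\pi)/X_1$ and $Z(0-)=0$. On $\{Z<0\}$ we have $Y^\pi<Y^*\le\alpha_1$, so $dD^\pi$ does not charge this set. Thus $Z/X_1$ can neither jump down to a negative value nor decrease while negative. It follows that $Z\ge0$, and hence $\tau^\pi\ge\tau^*$.

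The process $Y^*$ is continuous. Apart from dividends, its relative drift is $\mu+\sigma_L^2-\rho\sigma_A\sigma_L$ and its relative variance rate is $v$. Moreover,
$$d\langle Z,Y^*\rangle=ZY^*(\sigma_A^2-\rho\sigma_A\sigma_L)\,dt .$$
The relative drift and this covariance coefficient add up to $\mu+v$. So, up to a martingale,
$$d\big(\Lambda Zw(Y^*)\big)=\Lambda Z\,\mathscr M_{\theta(t)}w(Y^*)\,dt+\Lambda w(Y^*)(dD^*-dD^\pi)-\frac{\Lambda Z}{X_2}w'(Y^*)\,dD^*.\tag{2.8}$$
The measure $dD^*$ is carried by $\{Y^*=\alpha_1\}$, where $w=1$ and $w'=0$. Integrating over $[0,\tau^*]$ and using $w(\alpha_0)=p$ gives the identity. Finally, $\mathscr M_\theta w\le0$ and $w\ge1$ on $[\alpha_0,\alpha_1]$. ∎

Since $\Lambda Z=B(Y^\pi-\alpha_0)$ at $\tau^*$, the two lemmas with $S=\tau^*$ combine to
$$J(\pi)-J(\pi^*)=\mathbb E\big[B(\tau^*)\,g(Y^\pi(\tau^*))\big]-\mathcal R_1-\mathcal R_2,\qquad g(y):=U(y)-p(y-\alpha_0).\tag{2.9}$$
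In words, a unit of extra capital at $\tau^*$ costs at least $p$ in forgone dividends, and it is worth at most $c\vee1$ afterwards.

### 2.4. Models in which the barrier is not optimal

The remainders $\mathcal R_2$ and $\mathcal R_1$ arise on disjoint time intervals. We now construct a single model in which both are small.

**Lemma 2.4.** *Let a step model be given on $[0,S)$. From $S$ on, let $\Xi$ be the funding ratio under a barrier strategy at $\beta$, either ruined or reflected at $\alpha_0$. Let $F$ be continuous on $\Theta\times[\alpha_0,\beta]$, with $\max_\theta F(\theta,y)=0$ for each $y$. For every $\eta>0$, the model can be continued as a step model in which $F(\theta(t),\Xi(t))\ge-\eta$ from $S$ until ruin.*

*Proof.* By uniform continuity, there are $\varepsilon>0$ and a Borel map $\vartheta:[\alpha_0,\beta]\to\Theta$ with finite range such that $F(\vartheta(y),y')\ge-\eta$ whenever $|y-y'|\le\varepsilon$. Put $T_0=S$. From $T_j$, use the parameter $\vartheta(\Xi(T_j))$ until the first time $T_{j+1}$ at which $|\Xi-\Xi(T_j)|=\varepsilon$. After ruin, keep the parameter constant.

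Extend the model by a constant beyond $\lim_jT_j$. In the resulting model $\Xi$ is continuous, so the $T_j$ cannot accumulate at a finite time. ∎

Once constructed, the model is a fixed process. It does not change when another strategy is evaluated in it.

**Lemma 2.5.** *If $\alpha_1<\alpha^*$, there is a step model in which $\pi^*$ is not optimal.*

*Proof.* We have $g(\alpha_0)=0$ and $g'(\alpha_0)=c-p>0$. Choose $R>1$ such that $R\alpha_0<y_0\wedge\alpha_1$ and $g>0$ on $(\alpha_0,R\alpha_0]$. Let $\pi$ use the barrier $R\alpha_1$ until $\tau^*$ and the barrier $\bar\beta$ afterwards. By (2.1), it pays before $\tau^*$ only when $Y^*=\alpha_1$, and
$$Y^\pi(\tau^*)=\alpha_0\min\{R,\max(1,M(\tau^*)/\alpha_1)\}.\tag{2.10}$$

Apply Lemma 2.4 to $Y^*$ with $F=\mathscr M_\theta w$ until $\tau^*$, and then to $Y^\pi$ with $F=\mathscr L_\theta U$. The dividend terms in $\mathcal R_1$ and $\mathcal R_2$ vanish. By (1.3), (2.9) and (2.10),
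$$J(\pi)-J(\pi^*)\ge g(R\alpha_0)\,\mathbb E\big[B(\tau^*);M(\tau^*)\ge R\alpha_1\big]-\eta\,\frac{x_1+x_2}{q_0}.\tag{2.11}$$
It remains to bound this expectation from below, uniformly over all models.

Choose $N$ so large that $\mathscr L_\theta y^{\pm N}\ge0$ for all $\theta$, and set
$$f(y)=y^N-(R\alpha_0)^N,\qquad \chi(y)=(y/\alpha_1)^N+(\alpha_1/y)^N .\tag{2.12}$$
Then $\mathscr L_\theta f\ge0$, $\mathscr L_\theta\chi\ge0$ and $\chi'(\alpha_1)=0$. Let $T$ be the exit time of $Y$ from $(R\alpha_0,R\alpha_1)$, and let $A=\{T<\infty,\ Y(T)\ge R\alpha_1\}$. Formula (2.2) for $f$, without dividends, gives
$$\mathbb E[B(T);A]\ge x_2\min\{1,f(y_0)/f(R\alpha_1)\}>0 .$$
On $A$, equation (2.1) shows that $T<\tau^*$ and $Y^*(T)=\alpha_1$. Formula (2.2) for $\chi$ and $\pi^*$ then gives
$$\chi(\alpha_0)\,\mathbb E[B(\tau^*);A]\ge2\,\mathbb E[B(T);A].$$
These bounds do not depend on the model, and $M(\tau^*)\ge R\alpha_1$ on $A$. Hence (2.11) is positive for small $\eta$. ∎

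### 2.5. Characterisation of model-independent optimality

To exclude all other rules, we need uniqueness of the optimal strategy once the parameters stop moving.

**Lemma 2.6.** *Let $\pi$ be optimal in a step model that is constant from a stopping time $S$ on. On $\{S<\tau^\pi\}$, from $S$ on, $\pi$ is the barrier strategy at $\alpha_1\vee\beta_0(\theta(S))$.*

*Proof.* Work on the event $\{S<\tau^\pi,\ \theta(S)=\theta\}$ and put $\beta=\alpha_1\vee\beta_0(\theta)$. Apply Lemma 2.2 for the set $\{\theta\}$, with the time $S$ included. Switching to the barrier $\beta$ at $S$ would give $\mathcal R_1=0$. Optimality therefore forces $\mathcal R_1=0$ for $\pi$.

By (2.6) and right-continuity, $Y^\pi\le\beta$ on $[S,\tau^\pi)$. By (2.5), $dD^\pi$ is then carried by $\{Y^\pi=\beta\}$. These conditions define the Skorokhod problem for $\log Y^\pi$ at $\log\beta$, whose solution is unique. ∎

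**Theorem 2.7.** *Assume (1.1), let $y_0>\alpha_0$ and $\alpha_1>\alpha_0$, and define $\alpha^*$ by (2.4).*

1. *If $\alpha_1\ge\alpha^*$, the barrier strategy at $\alpha_1$ is optimal in every model.*
2. *If $\alpha_1<\alpha^*$, it fails to be optimal in some step model.*
3. *If $\alpha_1<\alpha^*$ and $(m,n)$ is not constant on $\Theta$, no rule is optimal in every step model.*

*Proof.* If $\alpha_1\ge\alpha^*$, then $U'\le c\vee1\le p$, so $g\le0$. Part 1 follows from (2.9). Part 2 is Lemma 2.5. For part 3, suppose that some rule is optimal in every step model.

*Case 1: $\beta_0(\theta)\le\alpha_1$ for all $\theta\in\Theta$.* Take a step model with jump times $T_1,T_2,\dots$, and put $T_0=0$. It agrees on $[0,T_{j+1})$ with the frozen model $\theta(t\wedge T_j)$. By Lemma 2.6 and non-anticipation, the rule applies the barrier $\alpha_1$ on each interval $[T_j,T_{j+1})$ until ruin. So the rule selects $\pi^*$ in every step model, which contradicts Lemma 2.5.

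*Case 2: $\beta:=\beta_0(\theta)>\alpha_1$ for some $\theta\in\Theta$.* Choose $\tilde\theta\in\Theta$ with a different pair $(m,n)$, and hence a different pair $(\zeta_1,\zeta_2)$. Put $h=V_{\tilde\theta}-V_\theta$. Distinct powers are linearly independent, so there is $a\in(\alpha_0,y_0\wedge\alpha_1)$ with $h'(a)\ne0$.

Consider the model that equals $\theta$ until the time $T$ at which $Y^\beta$ first hits $a$, and equals $\tilde\theta$ from then on. Here $T<\infty$ almost surely. By Lemma 2.6 and non-anticipation, the rule uses the barrier $\beta$ before $T$. By (2.2) and Lemma 2.2, its value is at most
$$x_2V_\theta(y_0)+\mathbb E[B(T)]\,h(a).\tag{2.13}$$

Now use the barrier $R\beta$ until $T$, and the optimal barrier for $\tilde\theta$ afterwards. Take $R$ close to $1$, with $R-1$ of the same sign as $h'(a)$. This strategy is admissible because $\beta>\alpha_1$. By (2.1), $Y^{R\beta}/Y^\beta$ lies between $1$ and $R$, so ruin does not occur before $T$.

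For a barrier $\gamma$, let
$$G^\gamma(y)=\frac{\varphi_\theta(y\wedge\gamma)}{\varphi_\theta'(\gamma)}+(y-\gamma)^+,\qquad\text{so that}\qquad \partial_\gamma G^\gamma(y)=-\frac{\varphi_\theta(y\wedge\gamma)\,\varphi_\theta''(\gamma)}{\varphi_\theta'(\gamma)^2}.$$
Since $\varphi_\theta''(\beta)=0$, we have $G^{R\beta}=V_\theta+O((R-1)^2)$ uniformly in $y$. By (2.2), the new strategy has value
$$x_2G^{R\beta}(y_0)+\mathbb E\big[B(T)\,(V_{\tilde\theta}-G^{R\beta})(Y^{R\beta}(T))\big].$$
This exceeds (2.13) by
$$\mathbb E\big[B(T)\big(h(Y^{R\beta}(T))-h(a)\big)\big]+O((R-1)^2).$$
For $R$ close to $1$ the integrand is non-negative. Fix $R_0>1$ with $R_0a<y_0\wedge\alpha_1$. With positive probability, $Y$ enters $[R_0\beta,\infty)$ before it hits $R_0a$. On that event $M(T)\ge R_0\beta$, so $Y^{R\beta}(T)=Ra$ whenever $R\le R_0$. The expectation is therefore at least a positive constant times $|R-1|$. For $R$ close enough to $1$, the new strategy beats the rule, a contradiction. ∎

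**Remark 2.1.** The exception in part 3 is necessary. If $(m,n)$ is constant on $\Theta$, then $\mathscr L_\theta U=0$ below $\bar\beta$ for all $\theta$. Lemma 2.2 then shows that the barrier $\bar\beta$ is optimal in every model.

**Remark 2.2.** Part 1 covers regime switching, stochastic correlation and non-Markovian volatility, provided the parameters stay in $\Theta$. The counterexamples use parameters that depend on the Brownian path. For a smaller class of models, such as those independent of $(W_1,W_2)$, the condition $\alpha_1\ge\alpha^*$ remains sufficient, but we do not claim that it is necessary.

## 3. Comparison with constant parameters

### 3.1. When do constant scenarios suffice?

**Proposition 3.1.** *For every $\theta\in\Theta$ we have $\alpha^*\ge\beta_0(\theta)$. Equality holds if and only if every $\tilde\theta\in\Theta$ satisfies*
$$\tilde m\le m\qquad\text{and}\qquad\tilde n+m\tilde m\ge n+m^2.\tag{3.1}$$

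*Proof.* Put $\beta=\beta_0(\theta)$. Let $f$ solve (2.3), and let $f_\theta$ solve $\mathscr L_\theta f_\theta=0$ with the same initial data. With $e=-\frac2v\mathscr L_\theta f\ge0$ and $\mathcal W=f_\theta'f-f_\theta f'$, differentiation gives
$$(y^m\mathcal W)'=y^{m-2}f_\theta\,e .$$

For $f=\varphi$, we get $\mathcal W\ge0$ to the right of $\alpha_0$. Hence $\varphi_\theta/\varphi\ge1$ and
$$\varphi_\theta'=(\varphi_\theta/\varphi)\varphi'+\mathcal W/\varphi\ge\varphi'.$$
Equality holds at $\beta$ exactly when $e=0$ on $[\alpha_0,\beta]$.

For $f=y\psi$, we get $\mathcal W\le0$ on $(0,1]$, and hence $\psi_\theta\ge\psi$ there. Equality holds at $\alpha_0/\beta$ exactly when $e=0$ on $[\alpha_0/\beta,1]$.

By (2.7),
$$\psi(\alpha_0/\beta)\le\psi_\theta(\alpha_0/\beta)=\frac1{\varphi_\theta'(\beta)}\le\frac1{\varphi'(\beta)}\le\frac1{\varphi'(\beta\vee b)},$$
so $\alpha^*\ge\beta$. Equality holds if and only if $\varphi_\theta$ and $y\psi_\theta$ solve (2.3) on the two intervals above. (In that case $\varphi''(\beta)=0$, so $b=\beta$ and the last inequality is also an equality.)

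This condition says that $\theta$ minimises $n+ms$ over $\Theta$ for every value of $s=1-yf_\theta'/f_\theta$ taken on those intervals. By Appendix A, these values fill $(-\infty,-n/m]$ for $\varphi_\theta$ and $[0,m]$ for $y\psi_\theta$. The endpoint $m$ comes from (2.7) and $-\alpha_0\varphi_\theta''(\alpha_0)/\varphi_\theta'(\alpha_0)=m$. The affine function $\tilde n-n+(\tilde m-m)s$ is non-negative on both sets if and only if (3.1) holds. ∎

For example, (3.1) holds at the smallest discount rate if $\delta$ is the only uncertain parameter.

### 3.2. Uncertain volatility and correlation

Suppose now that $\mu$ and $q$ are constant on $\Theta$, and that $v$ has minimum $v_-$ and maximum $v_+>v_-$. Let $\psi_\pm$ and $\beta_\pm$ be given by (2.7) for $v_\pm$. Integrating (A.1) for a single parameter gives
$$\log\frac{\beta_0(\theta)}{\alpha_0}=\int_{-\infty}^{-q/\mu}\frac{ds}{s^2-s-\frac2v(q+\mu s)} .$$
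Thus $\beta_0$ increases with $v$. Letting $v\to\infty$ shows that
$$\max_\Theta\beta_0=\beta_+<\alpha_0(\mu+q)/q.\tag{3.2}$$
With $\zeta_1,\zeta_2$ computed for $v_+$, define
$$\ell(y)=\frac{\zeta_2(y/\alpha_1)^{\zeta_1}-\zeta_1(y/\alpha_1)^{\zeta_2}}{\zeta_2(\alpha_0/\alpha_1)^{\zeta_1}-\zeta_1(\alpha_0/\alpha_1)^{\zeta_2}} .$$
Since $g$ decreases beyond $\bar\beta$, it has a maximiser $\hat y\in[\alpha_0,\bar\beta]$.

**Theorem 3.2.** *Under the assumptions of this subsection, the following hold.*

1. *We have $\alpha^*>\beta_+$, and $\alpha^*$ is the unique root in $[\beta_-,\infty)$ of*
$$\psi_+(\alpha_0/\alpha)\,\psi_+(\alpha/\beta_-)=\psi_-(\alpha_0/\beta_-).\tag{3.3}$$
2. *We have $\alpha^*\to\infty$ if $v_-\to0$ with $v_+$ fixed, and also if $v_+\to\infty$ with $v_-$ fixed. In both limits, the constant-parameter barriers stay below the bound (3.2).*
3. *The worst-case loss from using $\pi^*$ satisfies*
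$$\sup_{\text{models}}\ \sup_\pi\ \big(J(\pi)-J(\pi^*)\big)\le x_2\,\ell(y_0\wedge\alpha_1)\,g(\hat y),$$
*with equality if $y_0\ge\alpha_1\hat y/\alpha_0$.*

*Proof.* 1. The first condition in (3.1) forces $v=v_-$, and the second forces $v=v_+$. So (3.1) fails for every $\theta$, and $\alpha^*>\beta_+$.

The minimum in (2.3) is attained at $v_-$ where $f''<0$ and at $v_+$ where $f''>0$. For $f=y\psi$ on $(0,1]$, we have $f>0$ and $f-yf'\ge0$. Hence $f''>0$ and $\psi=\psi_+$ there. By Lemma 2.1, $\varphi$ solves the equation for $v_-$ up to $b$, so $b=\beta_-$ and $1/\varphi'(b)=\psi_-(\alpha_0/\beta_-)$. Beyond $b$ it solves the equation for $v_+$, with $\varphi''(b)=0$. Therefore $\varphi'(y)=\varphi'(b)\psi_+(y/b)$ for $y\ge b$. Substituting into (2.4) gives (3.3).

2. By (2.7), the right-hand side of (3.3) equals $(\alpha_0/\beta_-)^{\zeta_2-1}(1-\zeta_1)/\zeta_2$, with the roots computed for $v_-$. As $v_-\to0$, we have $\zeta_1\to-\infty$ and $\zeta_2\to(\mu+q)/\mu$. By (3.2), the right-hand side tends to infinity, while the left-hand side stays bounded for bounded $\alpha$.

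As $v_+\to\infty$, the roots for $v_+$ tend to $0$ and $1$, so $\psi_+\to1$ locally uniformly. The right-hand side is fixed and exceeds $1$. In both cases $\alpha^*\to\infty$.

3. The function $\ell$ is convex, with $\ell(\alpha_0)=1$ and $\ell'(\alpha_1)=0$. It satisfies $\mathscr L_\theta\ell=\frac12(v-v_+)y^2\ell''\le0$. By (2.2),
$$\mathbb E[B(\tau^*)]\le x_2\,\ell(y_0\wedge\alpha_1),$$
with equality if $v=v_+$ until $\tau^*$. The bound now follows from (2.9).

For equality, put $R=\hat y/\alpha_0$ and suppose $y_0\ge R\alpha_1$. Take $v=v_+$ until $\tau^*$, and let $\pi$ use the barrier $R\alpha_1$ until then. This gives $\mathcal R_2=0$ and $Y^\pi(\tau^*)=\hat y$. Afterwards let $\pi$ use the barrier $\bar\beta$, and make $\mathcal R_1$ arbitrarily small by Lemma 2.4. ∎

## 4. When capital may be injected

### 4.1. The model with optional capital injections

Shareholders may now inject capital at unit cost $\kappa>1$. A strategy consists of dividends $D^\pi$, adapted non-decreasing càdlàg injections $E^\pi$ with $E^\pi(0-)=0$, and a stopping time $\tau^\pi$ at which the fund is abandoned. The asset dynamics gain the term $dE^\pi$. We require that:

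- the solvency constraint holds, and $\Delta D^\pi\Delta E^\pi=0$;
- $Y^\pi\ge\alpha_0$ on $[0,\tau^\pi]$, and $Y^\pi(\tau^\pi)=\alpha_0$ if $\tau^\pi<\infty$;
- $\mathbb E\int_{[0,\tau^\pi]}\Lambda\,dE^\pi<\infty$.

The value is $J(\pi)=\mathbb E\int_{[0,\tau^\pi]}\Lambda\,(dD^\pi-\kappa\,dE^\pi)$. Formulas (2.2) and (2.8) hold, up to local martingales, with each $D$ replaced by $D-E$.

The strategy $\pi^*$ never injects. Let $\pi^\circ$ be the strategy that reflects the funding ratio at both $\alpha_0$ and $\alpha_1$ and never abandons the fund. Apply (2.2) to the function $\chi$ of (2.12). For double reflection started in $[\alpha_0,\alpha_1]$ at a stopping time $S$, this gives
$$|\chi'(\alpha_0)|\,\mathbb E\int_S^\infty\Lambda\,dE^\circ=\mathbb E\big[B(S)\chi(Y^\circ(S))\big]+\mathbb E\int_S^\infty B\,\mathscr L_{\theta(t)}\chi(Y^\circ)\,dt.\tag{4.1}$$
The right-hand side is finite, so $\pi^\circ$ is admissible. It is also at least $2\,\mathbb E[B(S)]$ in every model.

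Let $\underline\varphi$ solve $\min_\theta\mathscr L_\theta\underline\varphi=0$ with $\underline\varphi(\alpha_0)=0$ and $\underline\varphi'(\alpha_0)=1$. The first argument in Appendix A shows that $\underline\varphi'>0$ on $[\alpha_0,\infty)$. Put $\underline c=1/\underline\varphi'(\alpha_1)$. If $Y^\circ(S)=\alpha_0$, then (2.2) for $\underline c\,\underline\varphi$ gives
$$\mathbb E\int_S^\infty\Lambda\,(dD^\circ-\kappa\,dE^\circ)=(\underline c-\kappa)\,\mathbb E\int_S^\infty\Lambda\,dE^\circ+\underline c\,\mathbb E\int_S^\infty B\,\mathscr L_{\theta(t)}\underline\varphi(Y^\circ)\,dt.\tag{4.2}$$
The last term is finite and non-negative.

### 4.2. Should the fund be rescued?

**Theorem 4.1.** *Assume (1.1), and let $y_0>\alpha_0$, $\alpha_1>\alpha_0$ and $\kappa>1$.*

1. *The strategy $\pi^*$ is optimal in every model if and only if $c\le\min(\kappa,p)$.*
2. *The strategy $\pi^\circ$ is optimal in every model if and only if $\kappa\le\min(\underline c,p)$.*

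*Proof.* For $k\in[1,p]$, choose $\gamma_k\in[\alpha_0,\alpha_1]$ with $\psi(\alpha_0/\gamma_k)=k$, and put $w_k(y)=\psi(\min(y/\gamma_k,1))$. This function is $\mathscr C^1$, piecewise $\mathscr C^2$ and non-increasing. It satisfies
$$\mathscr M_\theta w_k\le0,\qquad w_k(\alpha_0)=k,\qquad w_k(\alpha_1)=1,\qquad w_k'(\alpha_1)=0.$$

Let $\pi$ be admissible. Let $Z$ be its assets minus those of the reference strategy, which is $\pi^*$ in part 1 and $\pi^\circ$ in part 2. On $\{Z<0\}$, the ratio $Y^\pi$ is below $\alpha_1$ and the reference ratio is above $\alpha_0$. On that set, therefore, $\pi$ pays no dividends and the reference strategy injects no capital. As in Lemma 2.3, $Z\ge0$ while both strategies are running.

In the two sufficiency proofs, Itô's formula is applied to non-negative processes. The inequalities follow by localisation, Fatou's lemma and monotone convergence.

*Sufficiency in part 1.* Take $k=c\vee1\le\min(\kappa,p)$. Since $Z\ge0$, we have $\tau^\pi\ge\tau^*$. Formula (2.8) for $w_k$, together with $1\le w_k\le\kappa$, gives
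$$k\,\mathbb E[\Lambda(\tau^*)Z(\tau^*)]\le J(\pi^*)-\mathbb E\int_{[0,\tau^*]}\Lambda\,(dD^\pi-\kappa\,dE^\pi).$$
Formula (2.2) for $U$, together with (2.5) and $k\le\kappa$, gives
$$\mathbb E\int_{(\tau^*,\tau^\pi]}\Lambda\,(dD^\pi-\kappa\,dE^\pi)\le\mathbb E\big[B(\tau^*)U(Y^\pi(\tau^*))\big]\le k\,\mathbb E[\Lambda(\tau^*)Z(\tau^*)].$$
Hence $J(\pi)\le J(\pi^*)$.

*Necessity in part 1.* If $c>p$, use Lemma 2.5. If $c>\kappa$, choose $\varepsilon\in(0,\alpha_1-\alpha_0)$ with $U(\alpha_0+\varepsilon)>\kappa\varepsilon$. Keep the parameter constant and follow $\pi^*$ until $\tau^*$. Then inject $\varepsilon X_2(\tau^*)$ and use the barrier $\bar\beta$ until ruin. Continue the model by Lemma 2.4 with $F=\mathscr L_\theta U$. By Lemma 2.2, the gain over $\pi^*$ is at least
$$\big(U(\alpha_0+\varepsilon)-\kappa\varepsilon\big)\,\mathbb E[B(\tau^*)]-\eta x_2/q_0 ,$$
which is positive for small $\eta$.

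*Sufficiency in part 2.* Since $\kappa\le\underline c$, equation (4.2) shows that continuing $\pi$ by double reflection after $\tau^\pi$ does not lower its value. We may thus assume $\tau^\pi=\infty$. Apply (2.8) to $w_\kappa$, with reference strategy $\pi^\circ$. Reflection at $\alpha_0$ contributes $\Lambda Zw_\kappa'(\alpha_0)\,dE^\circ/X_2\le0$. Therefore
$$0\le\mathbb E\int_{[0,\infty)}\Lambda\,w_\kappa(Y^\circ)\,(dD^\circ-dE^\circ-dD^\pi+dE^\pi)\le J(\pi^\circ)-J(\pi).$$

*Necessity in part 2.* Note that $\pi^\circ$ and $\pi^*$ agree until $\tau^*$.

Suppose $\kappa>\underline c$. Keep the parameter constant until $\tau^*$, and then apply Lemma 2.4 to $Y^\circ$ with $F=-\mathscr L_\theta\underline\varphi$. By (4.1) and (4.2), the value earned after $\tau^*$ is at most
$$-\frac{2(\kappa-\underline c)}{|\chi'(\alpha_0)|}\,\mathbb E[B(\tau^*)]+\frac{\underline c\,\eta\,x_2}{q_0}.$$
This is negative for small $\eta$, so $\pi^*$ beats $\pi^\circ$.

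Suppose $\kappa>p$. Use the model of Lemma 2.5 until $\tau^*$, and a fixed $\theta$ afterwards. For that $\theta$, the value of double reflection per unit of liabilities is the solution $G$ of $\mathscr L_\theta G=0$ with $G'(\alpha_0)=\kappa$ and $G'(\alpha_1)=1$. Let $\pi$ use the barrier $R\alpha_1$ until $\tau^*$ and double reflection afterwards. By Lemma 2.3,
$$J(\pi)-J(\pi^\circ)=\mathbb E\big[B(\tau^*)\,\tilde g(Y^\pi(\tau^*))\big]-\mathcal R_2,\qquad \tilde g(y)=G(y)-G(\alpha_0)-p(y-\alpha_0).$$
Since $\tilde g'(\alpha_0)=\kappa-p>0$, the proof of Lemma 2.5 applies with $\tilde g$ in place of $g$. The difference is positive for suitable $R$ and $\eta$. ∎

**Remark 4.1.** If $\Theta=\{\theta\}$ and $\alpha_1\ge\beta_0(\theta)$, then $\underline c=c\le p$, so one of the two policies is always optimal. This is the funding ratio version of the dichotomy of Løkka and Zervos (2008) and Lindensjö and Lindskog (2020). For general $\Theta$, neither policy is optimal in all models when $\underline c<\kappa<c$.

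## 5. Numerical illustrations

We use the first parameter set of Avanzi et al. (2023): $\delta=0.055$, $\mu_A=0.05$, $\mu_L=0.04$, $\sigma_A=0.03$, $\sigma_L=0.01$, $\alpha_0=1$ and $\alpha_1=1.3$. Their constant correlation $0.5$ is replaced by an arbitrary process in a given range. The rounded values below follow from (2.7) and (3.3).

| Range of $\rho$ | Largest constant-parameter barrier | Critical level $\alpha^*$ |
|---|---|---|
| $\{0.5\}$ | 1.263 | 1.263 |
| $[0.5,1]$ | 1.263 | 1.287 |
| $[0.3,1]$ | 1.296 | 1.332 |
| $[-1,1]$ | 1.478 | 1.628 |

The second row adds only correlations under which assets and liabilities are better matched, yet the critical level rises. It stays below $1.3$, so the barrier at $1.3$ is optimal for every correlation process in $[0.5,1]$.

In the third row, the barrier at $1.3$ is still optimal for every constant correlation. Once the correlation may move within $[0.3,1]$, however, Theorem 2.7 shows that no rule is optimal in all models.

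## References

Avanzi, B., Chen, P., Henriksen, L. F. B., Wong, B., 2023. On the surplus management of funds with assets and liabilities in presence of solvency requirements. *Scandinavian Actuarial Journal*. arXiv:2203.05139.

Avanzi, B., Wong, B., Zhu, J., 2026. Balancing shareholder value and financial stability under a reduced-form liquidation model. arXiv:2606.28706.

Avellaneda, M., Levy, A., Parás, A., 1995. Pricing and hedging derivative securities in markets with uncertain volatilities. *Applied Mathematical Finance* 2, 73–88.

Chakraborty, P., Cohen, A., Young, V. R., 2021. Optimal dividends under model uncertainty. arXiv:2109.09137.

Decamps, M., De Schepper, A., Goovaerts, M., 2009. Spectral decomposition of optimal asset–liability management. *Journal of Economic Dynamics and Control* 33, 710–724.

Gerber, H. U., Shiu, E. S. W., 2003. Geometric Brownian motion models for assets and liabilities: from pension funding to optimal dividends. *North American Actuarial Journal* 7(3), 37–51.

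Jiang, Z., Pistorius, M., 2012. Optimal dividend distribution under Markov regime switching. *Finance and Stochastics* 16, 449–476.

Lindensjö, K., Lindskog, F., 2020. Optimal dividends and capital injection under dividend restrictions. *Mathematical Methods of Operations Research* 92, 461–487.

Løkka, A., Zervos, M., 2008. Optimal dividend and issuance of equity policies in the presence of proportional costs. *Insurance: Mathematics and Economics* 42, 954–961.

Noba, K., 2021. On the optimality of double barrier strategies for Lévy processes. *Stochastic Processes and their Applications* 131, 73–102.

Paulsen, J., 2003. Optimal dividend payouts for diffusions with solvency constraints. *Finance and Stochastics* 7, 457–473.

Radner, R., Shepp, L., 1996. Risk vs. profit potential: a model for corporate strategy. *Journal of Economic Dynamics and Control* 20, 1373–1393.

Reppen, A. M., Rochet, J.-C., Soner, H. M., 2020. Optimal dividend policies with random profitability. *Mathematical Finance* 30, 228–259.

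## A. Proof of Lemma 2.1

At a first zero of $\varphi'$ to the right of $\alpha_0$, we would have $\varphi>0$, and hence $\varphi''>0$ by (2.3). This is impossible, because $\varphi'$ is positive just before that point. So $\varphi'>0$ on $[\alpha_0,\infty)$.

Put $H(s)=\min_\Theta(n+ms)$ and $P(s)=H(s)+s-s^2$. The function $H$ is Lipschitz and strictly increasing, with $H(0)>0$ and $H(-\infty)=-\infty$. It therefore has a single zero $s_0<0$. For a positive solution $f$ of (2.3), the function $s=1-yf'/f$ satisfies
$$y^2f''=f\,H(s),\qquad y\,s'=-P(s).\tag{A.1}$$

Take $f=\varphi$. Then $s(\alpha_0+)=-\infty$, and $P(s)\le s_0-s_0^2<0$ for $s\le s_0$. Hence $s$ increases to $s_0$, crosses it at a finite point $b>\alpha_0$, and cannot return. The signs of $\varphi''$ on $(\alpha_0,\infty)$ follow from (A.1), and $\varphi''(\alpha_0)<0$ follows from (2.3).

Take $f=y\psi$, and let $u(t)$ be the value of $s=-y\psi'/\psi$ at $y=e^{-t}$. As long as $\psi>0$,
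$$u'=P(u),\qquad u(0)=0,\qquad \psi(e^{-t})=\exp\int_0^tu(r)\,dr .$$
The function $P$ is locally Lipschitz, with $P(0)>0$ and $P(\infty)=-\infty$. So $u$ increases strictly towards the first positive zero of $P$. Consequently $\psi$ never vanishes on $(0,1]$, and $\psi(e^{-t})$ increases strictly to infinity. ∎
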